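# FUNCTION MINIMIZATION UNDER QUANTIZATION ERROR WITH AN UNKNOWN, NON-SMOOTH NOISE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly convex function of $p$ variables with Hölder smoothness $s>2$ is to be minimized from $n$ measurements that are corrupted by i.i.d. additive noise and then quantized. Gerencsér and Vágó obtained a rate of at best $n^{-1/3}$ for SPSA, provided that the noise makes the mean measurement smooth. We give a procedure that knows the constants of the function class but nothing about the noise, and we bound its error for every noise distribution. If the noise has a density that is bounded away from zero on an interval as long as the quantization step, then every $L_m$-norm of the error, $m<\infty$, is $O((p^2/n)^{(s-1)/(2s)})$. This is the minimax rate for unquantized measurements with Gaussian noise, and it requires neither moments nor smoothness of the density. A lower bound shows that the same procedure has optimal order in both $n$ and $p$ for Gaussian and Cauchy noise, among others, and for a family of densities with a zero of arbitrary order.

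*Keywords:* stochastic approximation, SPSA method, quantization, higher order smoothness, minimax rate

## 1 Introduction

Noise at the input of a quantizer allows one to resolve differences smaller than the quantization step. Gerencsér and Vágó [5] observed that this effect can be used to minimize a function even if the distribution of the noise is unknown. We ask how fast this can be done.

Let $q$ be the quantizer with step $h$, so that $q(x)=jh$ for $jh-h/2\le x<jh+h/2$. The points of $h/2+h\mathbb Z$ will be called *thresholds*. The $k$-th measurement of the unknown function $L$ is
$$M(k,\theta)=q(L(\theta)+e_k),$$
where the $e_k$ are independent copies of a random variable $e$. The point $\theta$ may depend on earlier measurements and on auxiliary randomness that is independent of the noise.

Fix $s>2$, $0<\alpha\le K$ and $R\ge1$, and put $\ell=\lceil s\rceil-1$. Let $D_0\subset\mathbb R^p$ be compact and convex, with diameter at most $R$. Let $D$ be an open convex set containing all points at distance at most 1 from $D_0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a multilinear form.

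**Condition 1.** The function $L$ is $\ell$ times continuously differentiable on $D$, and it attains its minimum $y^*$ over $D$ at a point $\theta^*\in D_0$. On $D$,
$$\nabla^2L\succeq\alpha I,\qquad \|\nabla^iL\|\le K\quad(2\le i\le \ell),\qquad \|\nabla^\ell L(\theta)-\nabla^\ell L(\theta')\|\le K|\theta-\theta'|^{s-\ell}.$$

To avoid moment assumptions we replace each measurement $M$ by $Y=\frac12+\frac1\pi\arctan M\in[0,1]$. Its mean is
$$\bar L(\theta)=\mu(L(\theta)),\qquad \mu(y)=\tfrac12+\tfrac1\pi\,\mathrm E\arctan q(y+e).$$
The unknown function $\mu$ is nondecreasing and right-continuous. It may have jumps, flat pieces or a singular part.

As in [5], $\theta^*$ is identifiable if the support of $e$ contains an interval of length $h$, because $\mu$ is then strictly increasing. The convergence theorem of [5] needs much more: the mean measurement must be three times differentiable, with a Hessian that is large enough relative to the gain. It gives the rate $n^{-\beta/2}$ in all moments, where $\beta=\min(4\gamma,1-2\gamma)\le2/3$ and $\gamma$ is the exponent of the perturbation size.

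Using a different procedure, we improve this theorem in three respects under Condition 1.

1. No regularity of the noise is required. Theorem 1 gives a finite-sample bound for every distribution, and the bound tends to zero under the identifiability assumption alone.
2. The full smoothness of $L$ is used, even when $\bar L$ is not smooth. If $e$ has a density bounded away from zero on an interval of length $h$, the rate is $(p^2/n)^{(s-1)/(2s)}$. For $s>3$ this is faster than $n^{-1/3}$.
3. The procedure adapts, without a logarithmic loss, to the amount of noise near the thresholds. For the distributions in Corollary 2 its rate is minimax in both $n$ and $p$, even against procedures that know the distribution.

## 2 The level-kernel method

The analysis in [5] concerns the SPSA method of Spall [13] and follows [4]. Faster rates for smoother functions go back to Fabian [2] and to Polyak and Tsybakov [10], who used higher order differences and kernels. For unquantized measurements, Akhavan, Chzhen, Pontil and Tsybakov [1] obtained the bound $(p^2/n)^{(s-1)/s}$ for the error in function value, and hence for the squared distance to $\theta^*$. Matching lower bounds for Gaussian noise were proved recently in [9, 16]. In our problem these methods act on $\bar L$, so their smoothness and curvature assumptions would have to hold for $\bar L$.

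Methods that are invariant under monotone transformations have been studied for exact comparisons [6, 12, 14]. The results for noisy comparisons in [8, 11] assume that the reliability of a comparison is bounded below in terms of the difference of the two function values. This fails wherever $\mu$ is flat. We know of no earlier result that uses higher order smoothness of $L$ through an unknown, non-smooth $\mu$.

A fixed higher order difference formula cannot do this. Let $p=1$ and $L(\theta)=y^*+\theta^2+\theta^3$ near 0. Let $\mu(y^*+t)-\mu(y^*)$ be proportional to $t+t^{1+\epsilon}$ for small $t\geq 0$, as happens for a suitable positive Hölder continuous density. For a finite odd signed measure $\kappa$ on $[-1,1]$ with $\int t\,d\kappa=1$, the bias $c^{-1}\int\bar L(ct)\,d\kappa$ at the minimum is proportional to
$$c^2\int t^3d\kappa+(1+\epsilon)c^{2+2\epsilon}\int|t|^{2\epsilon}t^3d\kappa+O(c^{3+2\epsilon}).$$
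The second integral is analytic in $\epsilon>-3/2$ and equals 1 at $\epsilon=-1$, so it is nonzero for all small $\epsilon>0$. The bias is therefore hardly smaller than $c^2$, although $L$ is a polynomial.

We instead construct the kernel from the measurements, as a function of the *level* of $L$. Along a line, a compactly supported kernel of this kind is exactly orthogonal to the derivatives of all powers of $L$, whatever $\mu$ is. If its even moments are made to vanish, these orthogonality relations force its first moment to be close to the Newton step along the line.

We now define the procedure for a budget of $n$ measurements. Put
$$J=\lceil\ell/2\rceil,\qquad A=\sqrt{18K/\alpha},\qquad b_i=A^{i-4J}\ \ (1\le i\le4J),\qquad \eta=\frac{\alpha^2}{4K^2},$$
$$c_k=c_0(1-\eta)^{k/(s-1)},\qquad d_k=C_0c_k^{s-1}=(1-\eta)^kd_0 .$$
The design constants $C_0$ and $c_0$ depend only on $s,\alpha,K,R$ and are chosen in Section 3. Fix a unit vector $v$ and a nonincreasing $C^2$ function $\Phi$ that equals 1 on $(-\infty,1/4]$ and 0 on $[3/4,\infty)$. Let $\Pi$ denote the projection onto $D_0$. All random directions are independent and uniform on the unit sphere.

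**Initial phase.** Let $T=\lfloor n/4\rfloor$ and $\bar\rho=\alpha d_0/(4K)$. Starting from any $x_0\in D_0$, perform $T$ steps of the SPSA-type recursion
$$x_{i+1}=\Pi\big(x_i-T^{-1/2}(Y_i^+-Y_i^-)u_i\big).$$
Here $u_i$ is a random direction, $Y_i^\pm$ are measured at $x_i\pm\rho_iu_i$, and the $\rho_i$ are independent and uniform on $[0,\bar\rho]$. Set $\theta_0=x_T$.

**Stage $k=0,1,\dots$** Write $\theta=\theta_k$ and $c=c_k$.

*(a) Calibration.* Let $n_k=\lfloor n/(16J(k+1)^2)\rfloor$, and stop if $n_k=0$. For $j=1,\dots,J$, average $n_k$ measurements at $\theta+cb_{4j-2}v$ and $n_k$ measurements at $\theta+cb_{4j-1}v$. Denote the two averages by $\hat\mu_j$ and $\hat\mu_j+\hat W_j$. Stop if $\hat W=\min_j\hat W_j\le0$. Otherwise put
$$\Phi_j(x)=\Phi\big((x-\hat\mu_j)/\hat W_j\big).$$

*(b) Line estimates.* Let
$$Q=\lceil\sqrt n\,\hat Wc^{s-2}\rceil,\qquad N=\lceil\sqrt p\,c^{2-s}\rceil,\qquad V=\lceil N/\hat W^2\rceil .$$
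This step uses $2NVQ$ measurements. Stop if this would bring the total used by steps (b) above $n/4$.

Draw $Q$ random directions $u_1,\dots,u_Q$. For each such direction $u$ and each integer $-N<i\le N$, let $\bar Y_i$ be the average of $V$ measurements at $\theta+c(i/N)u$. Compute
$$\hat S_{jm}=\frac1N\sum_i(i/N)^m\,\Phi_j(\bar Y_i),\qquad 1\le j\le J,\quad 0\le m<2J,$$
and solve the linear system
$$\sum_j\hat w_j\hat S_{j,2m}=\mathbf 1\{m=0\},\qquad 0\le m<J. \tag{1}$$
Let $\hat\tau(u)$ be the point of $[-c,c]$ nearest to $c\sum_j\hat w_j\hat S_{j1}$. If (1) is singular, put $\hat\tau(u)=0$.

*(c) Update.* Let
$$U=\frac\alpha K\,\frac pQ\sum_{i=1}^Q\hat\tau(u_i)u_i .$$
Put $\theta_{k+1}=\Pi(\theta+U)$ if $|U|\le2d_k$, and $\theta_{k+1}=\theta$ otherwise.

The estimator $\hat\theta_n$ is the current $\theta_k$ when the procedure stops. The initial phase, the steps (a) and the steps (b) use at most $n/2$, $n/4$ and $n/4$ measurements, respectively. By (c), every iterate that is reached satisfies
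$$|\hat\theta_n-\theta_k|\le2d_k/\eta. \tag{2}$$

## 3 The main result

For a constant $\lambda\in(0,1)$ and for $0<r\le\lambda$, define
$$\Gamma(r)=\inf_{r^2\le t\le1/\lambda}\Big[\mu\big(y^*+t+\min(t,\lambda)\big)-\mu(y^*+t)\Big],\qquad Z(r)=\sqrt n\,\Gamma(r)\,r^{s-2}.$$
For small $t$ the bracket is the increase of the mean measurement when the excess $L-y^*$ doubles from $t$ to $2t$. The function $\Gamma$ is nondecreasing and takes values in $[0,1]$. Let
$$r_n=\inf\{r\in(0,\lambda]:\ Z(r)\ge p\},$$
with $r_n=\lambda$ if the set is empty. The procedure knows neither $\Gamma$ nor $r_n$.

**Theorem 1.** *There are constants $C_0,c_0,\lambda,C_*$, depending only on $s,\alpha,K,R$, such that the following holds for all $n$ and $p$, every $L$ satisfying Condition 1, and every distribution of $e$. If $0<r\le\lambda$ and $Z(r)\ge C_*p$, then*
$$\mathrm P\big(|\hat\theta_n-\theta^*|>C_*r^{s-1}\big)\le C_*\exp(-Z(r)/C_*). \tag{3}$$
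*Moreover, for every $1\le m<\infty$,*
$$\big(\mathrm E|\hat\theta_n-\theta^*|^m\big)^{1/m}\le C(m)\,r_n^{s-1}, \tag{4}$$
*where $C(m)$ depends only on $m,s,\alpha,K,R$.*

In the notation of [5], (4) reads $\hat\theta_n-\theta^*=O_M(r_n^{s-1})$. Explicit rates are derived in Section 4. The proof uses only that $q$ is nondecreasing and right-continuous, so the theorem also covers one-bit, saturating and unknown quantizers.

Below, $C$ denotes positive constants that depend only on $s,\alpha,K,R$ and may change from line to line. We use the norm $\|X\|_{\psi_2}=\inf\{t>0:\mathrm E\exp(X^2/t^2)\le2\}$, the inequalities of Hoeffding and Bernstein, and two further standard facts [15, Chapters 2 and 5].

**(F1)** If $f$ is odd and $B$-Lipschitz on the unit sphere and $u$ is a random direction, then $\|f(u)\|_{\psi_2}\le CB/\sqrt p$.

**(F2)** If $X$ is a function of independent variables, and changing the $i$-th variable changes $X$ by at most $\delta_i$, then $\|X-\mathrm EX\|_{\psi_2}\le C(\sum_i\delta_i^2)^{1/2}$.

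We first analyze one stage, conditionally on the past. Suppose that $\theta\in D_0$ and
$$0<c\le1,\qquad|\theta-\theta^*|\le\min\Big(\frac{\alpha b_1c}{2K},\ c^{(s-1)/2}\Big). \tag{5}$$
Let $W_j=\mathrm E\hat W_j$ and $W=\min_jW_j$. Call the calibration *accurate* if $W>0$ and each of its $2J$ averages is within $W/8$ of its mean. In that case $\hat W\ge3W/4$. If $W>0$, Hoeffding's inequality gives
$$\mathrm P(\text{the calibration is not accurate})\le4J\exp(-n_kW^2/32). \tag{6}$$
For a unit vector $u$ put
$$\phi(t)=L(\theta+tu)-L(\theta),\qquad G_j(t)=\Phi_j\big(\bar L(\theta+ctu)\big),\qquad S_{jm}=\int_{-1}^1t^mG_j(t)\,dt .$$

**Lemma 1.** *Assume (5).*

*(i) For each $j$ there is a $t\in[\alpha b_1^2c^2/8,\,2K]$ such that $W_j\ge\mu(y^*+2t)-\mu(y^*+t)$.*

*(ii) Let the calibration be accurate. For $0<\omega<1$, the set $\{t\in[-1,1]:G_j(t)>\omega\}$ is an interval with endpoints $-t_-$ and $t_+$, where $t_\pm\in[b_{4j-3},b_{4j}]$ and $\phi(ct_+)=\phi(-ct_-)$. Also $G_j(\pm1)=0$.*

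*(iii) If the calibration is accurate, the matrix $(S_{j,2m})_{1\le j\le J,\,0\le m<J}$ has an inverse of norm at most $C$.*

*Proof.* By (5), $|\theta-\theta^*|\le b_1c/2$. Hence for $|z|\le b_i$ and $b_i\le|z'|\le1$,
$$L(\theta+cz)-y^*\le\tfrac98Kc^2b_i^2,\qquad L(\theta+cz')-y^*\ge\tfrac18\alpha c^2b_i^2 .$$
By the choice of $A$ it follows that
$$L(\theta+cz')-y^*\ge2\big(L(\theta+cz)-y^*\big)\qquad\text{if }|z|\le b_i,\ \ b_{i+1}\le|z'|\le1. \tag{7}$$
This proves (i), with $t=L(\theta+cb_{4j-2}v)-y^*$.

Under accurate calibration, $(x-\hat\mu_j)/\hat W_j$ is at most $1/6$ at $x=\bar L(\theta+cb_{4j-2}v)$ and at least $5/6$ at $x=\bar L(\theta+cb_{4j-1}v)$. By (7) and the monotonicity of $\mu$, we get $G_j(t)=1$ for $|t|\le b_{4j-3}$ and $G_j(t)=0$ for $b_{4j}\le|t|\le1$. Moreover, $G_j(t)$ is a nonincreasing function of $\phi(ct)$. So $\{G_j>\omega\}$ is a strict or non-strict sublevel set of the continuous convex function $\phi(c\,\cdot)$, and it does not contain $\pm1$. This proves (ii).

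Writing $G_j=\int_0^1\mathbf 1\{G_j>\omega\}\,d\omega$, we obtain
$$S_{j,2m}=\int\frac{2t^{2m+1}}{2m+1}\,\pi_j(dt),$$
where $\pi_j$ is a probability measure on $[b_{4j-3},b_{4j}]$ that does not depend on $m$. By multilinearity and Vandermonde's formula, the determinant of the matrix in (iii) is
$$\int\prod_j\frac{2t_j}{2j-1}\prod_{i<j}(t_j^2-t_i^2)\ \pi_1(dt_1)\cdots\pi_J(dt_J).$$
The supports of the $\pi_j$ lie in fixed, disjoint, increasingly ordered intervals, so the determinant is at least $1/C$. All entries are at most 2, and (iii) follows. ∎

The next lemma is the key estimate. The device of gaining a factor $\sqrt p$ from concentration on the sphere is also used, for linear difference estimators, in [1, 9].

**Lemma 2.** *Assume (5) and condition on an accurate calibration. Let $g=\nabla L(\theta)$ and $H=\nabla^2L(\theta)$, and let $u$ be a random direction. Then*
$$\hat\tau(u)=-\frac{\langle g,u\rangle}{\langle u,Hu\rangle}+\zeta,\qquad\|\zeta\|_{\psi_2}\le\frac{C_1c^{s-1}}{\sqrt p},$$
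*where $C_1$ depends only on $s,\alpha,K,R$, and not on the choice of $C_0,c_0$.*

*Proof. Step 1: the exact kernel.* Let $w$ solve (1) with $S$ in place of $\hat S$, and put
$$\Psi=\sum_jw_jG_j,\qquad X_m=c^m\int_{-1}^1t^m\Psi(t)\,dt .$$
By Lemma 1, $|w|\le C$, and hence $|\Psi|\le C$. We have $X_0=1$, and $X_m=0$ for even $m$ with $2\le m\le\ell-1$.

Write $G_j(t)=f_j(\phi(ct))$, where $f_j(y)=\Phi_j(\mu(L(\theta)+y))$. The function $f_j$ is nonincreasing and vanishes at $\phi(-c)$ and $\phi(c)$, so it vanishes between these values. By substitution, for every $i\ge1$,
$$c\int_{-1}^1(\phi^i)'(ct)\,G_j(t)\,dt=\int_{\phi(-c)}^{\phi(c)}iy^{i-1}f_j(y)\,dy=0. \tag{8}$$

Let $J'=\lfloor\ell/2\rfloor$ and $1\le i\le J'$. Consider the function $(L(\theta+z)-L(\theta))^i$ on $|z|\le c$. By Leibniz's rule, its derivatives up to order $\ell$ and the Hölder constant of its $\ell$-th derivative are at most $C$ in operator norm. Its remainder $R_i$ after the Taylor polynomial of degree $\ell$ at 0 therefore satisfies
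$$|\nabla R_i(z)|\le C|z|^{s-1},\qquad\|\nabla^2R_i(z)\|\le C|z|^{s-2}. \tag{9}$$
Along the line we have
$$(\phi^i)'(t)=\sum_{m=0}^{\ell-1}a_{im}t^m+\langle\nabla R_i(tu),u\rangle,$$
where each $a_{im}$ is a universal polynomial in $\phi'(0),\dots,\phi^{(\ell)}(0)$. In particular $a_{10}=\phi'(0)$, and $a_{i0}=0$ for $i\ge2$.

Let $X=(X_1,X_3,\dots,X_{2J'-1})^T$ and $B=(a_{i,2m-1})_{1\le i,m\le J'}$, and let $\mathbf e_1$ be the first coordinate vector. Multiplying (8) by $w_j$ and summing over $j$ gives
$$BX=-\phi'(0)\mathbf e_1-\varepsilon,\qquad\varepsilon_i=\int_{-1}^1\langle\nabla R_i(ctu),u\rangle\Psi(t)\,dt .$$

Let $B^0$ be obtained from $B$ by replacing $\phi'(0)$ with 0. Then $\|B-B^0\|\le C|\phi'(0)|$. The matrix $B^0$ is upper triangular with bounded entries, and its diagonal entries are $2i(\phi''(0)/2)^i$ with $\phi''(0)\ge\alpha$. Thus $\|(B^0)^{-1}\|\le C$ and $(B^0)^{-1}\mathbf e_1=\mathbf e_1/\phi''(0)$. Put
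$$\tau^*=-\frac{\phi'(0)}{\phi''(0)}=-\frac{\langle g,u\rangle}{\langle u,Hu\rangle}.$$
We obtain
$$|X-\tau^*\mathbf e_1|\le C\big(|\varepsilon|+|\phi'(0)|\,|X|\big).$$
Since $|X|\le C$, this first gives $|X|\le C(|\varepsilon|+|\phi'(0)|)$. Substituting this bound back gives
$$|X_1-\tau^*|\le C\big(|\varepsilon|+\phi'(0)^2\big). \tag{10}$$

*Step 2: the dependence on the direction.* We have $\phi'(0)^2\le|g|\,|\langle g,u\rangle|$, and $|g|^2\le K^2c^{s-1}$ by (5). By (F1), $\|\phi'(0)^2\|_{\psi_2}\le Cc^{s-1}/\sqrt p$.

Pairing $t$ with $-t$ in $\varepsilon_i$ and using (9), we get
$$|\varepsilon_i|\le C\int_0^1\big|\langle\nabla R_i(ctu)+\nabla R_i(-ctu),u\rangle\big|\,dt+Cc^{s-1}\sum_j\int_0^1|G_j(t)-G_j(-t)|\,dt. \tag{11}$$
The inner product in the first integral is odd in $u$. By (9), its gradient with respect to $u$ is at most $Cc^{s-1}$ on the unit ball. By (F1) and Minkowski's inequality, the first term of (11) has $\psi_2$-norm at most $Cc^{s-1}/\sqrt p$.

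For the second term, Lemma 1(ii) gives
$$\int_0^1|G_j(t)-G_j(-t)|\,dt\le\sup_\omega|t_+-t_-| .$$
On $[b_1c,c]$ we have $\phi'\ge\alpha b_1c-K|\theta-\theta^*|\ge\alpha b_1c/2$. Hence
$$\tfrac12\alpha b_1c^2|t_+-t_-|\le|\phi(ct_+)-\phi(ct_-)|=|\phi(-ct_-)-\phi(ct_-)|\le c\int_0^1\big|\langle\nabla L(\theta+ctu)+\nabla L(\theta-ctu),u\rangle\big|\,dt .$$
The last inner product is again odd in $u$. Its gradient is at most $Cc$, because $|\nabla L|\le2Kc$ within distance $c$ of $\theta$. By (F1), $\sup_\omega|t_+-t_-|$ is bounded by a variable of $\psi_2$-norm at most $C/\sqrt p$. Together with (10) and (11), this shows that
$$\|X_1-\tau^*\|_{\psi_2}\le Cc^{s-1}/\sqrt p. \tag{12}$$

*Step 3: the measurement errors.* Fix $u$. The difference $\hat S_{jm}-S_{jm}$ has three parts.

- The function $t^mG_j(t)$ has total variation at most 4. Its Riemann sum therefore differs from $S_{jm}$ by at most $4/N$.
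- The average $\bar Y_i$ has variance at most $1/V$, and $|\Phi_j''|\le C/\hat W^2$. Therefore $|\mathrm E\Phi_j(\bar Y_i)-G_j(i/N)|\le C/(V\hat W^2)\le C/N$.
- Each of the $2NV$ measurements changes $\hat S_{jm}$ by at most $C/(NV\hat W)$. By (F2), $\|\hat S_{jm}-\mathrm E\hat S_{jm}\|_{\psi_2}\le C(NV\hat W^2)^{-1/2}\le C/N$.

These bounds are uniform in $u$. Thus $\Delta=\max_{j,m}|\hat S_{jm}-S_{jm}|$ satisfies
$$\|\Delta\|_{\psi_2}\le C/N\le Cc^{s-2}/\sqrt p .$$

By (5), $|\tau^*|\le c$, so truncation to $[-c,c]$ does not increase the distance to $\tau^*$. If $\Delta$ is below a suitable constant, Lemma 1(iii) shows that (1) is nonsingular and that $|\hat w-w|\le C\Delta$. Since $X_1=c\sum_jw_jS_{j1}$, we then have
$$|\hat\tau(u)-\tau^*|\le|X_1-\tau^*|+Cc\Delta .$$
If $\Delta$ exceeds that constant, the same inequality holds because its left side is at most $2c$. The lemma now follows from (12). ∎

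We can now fix the design constants. Let $C_0=2C_1/\eta$ and $\sigma=\min(1,s-2)$. Choose $c_0\in(0,1]$ so small that
$$C_0c^{s-1}\le\min\Big(\frac{\alpha b_1c}{2K},\ c^{(s-1)/2},\ \eta^{1/\sigma}\Big)\qquad\text{for all }0<c\le c_0. \tag{13}$$
This is possible because $s>2$. In particular, $|\theta_k-\theta^*|\le d_k$ implies (5) at stage $k$.

Step (c) is an averaged form of line search in random directions (cf. [14]). We show that it contracts.

**Lemma 3.** *Condition on the past and on an accurate calibration at stage $k$. Suppose that $|\theta_k-\theta^*|\le d_k$, that step (b) is carried out, and that $Q\ge Cp$ for a sufficiently large $C$. Then $|\theta_{k+1}-\theta^*|\le d_{k+1}$ with probability at least $1-3\exp(-Q/C)$.*

*Proof.* Put
$$\hat\Sigma=\frac pQ\sum_{i=1}^Q\frac{u_iu_i^T}{\langle u_i,Hu_i\rangle},\qquad\Sigma=\mathrm E\hat\Sigma .$$
Then $K^{-1}I\preceq\Sigma\preceq\alpha^{-1}I$. By symmetry under sign changes of coordinates, $\Sigma$ is diagonal in an eigenbasis of $H$. The matrix $(\alpha/K)\Sigma H$ is therefore symmetric, with eigenvalues in $[4\eta,1]$.

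For a fixed unit vector $z$, the variable $p\langle u,z\rangle^2/\langle u,Hu\rangle$ has sub-exponential norm at most $C$, by (F1). Apply Bernstein's inequality at each point of a $1/4$-net of the sphere with at most $9^p$ points. This gives $\|\hat\Sigma-\Sigma\|\le\eta/\alpha$ outside an event of probability $2\cdot9^p\exp(-Q/C)$. The factor $9^p$ is absorbed when $Q/p$ is large.

The errors $\zeta_i$ of Lemma 2 are independent. Markov's inequality, applied to $\exp\big(\sum_ip\zeta_i^2/(C_1c^{s-1})^2\big)$, gives
$$\frac pQ\sum_i\zeta_i^2\le2C_1^2c^{2s-2}$$
outside an event of probability $2^Q\exp(-2Q)\le\exp(-Q)$.

Suppose that both bounds hold. Then $\frac pQ\sum_iu_iu_i^T\preceq K\hat\Sigma\preceq(2K/\alpha)I$. By the Cauchy–Schwarz inequality,
$$\frac\alpha K\Big|\frac pQ\sum_i\zeta_iu_i\Big|\le2C_1c^{s-1}=\eta d_k .$$
With $x=\theta_k-\theta^*$, we have
$$x+U=\Big(I-\frac\alpha K\Sigma H\Big)x-\frac\alpha K\Sigma(g-Hx)-\frac\alpha K(\hat\Sigma-\Sigma)g+\frac\alpha K\frac pQ\sum_i\zeta_iu_i .$$
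Condition 1 gives $|g|\le K|x|$ and $|g-Hx|\le K|x|^{1+\sigma}$. The first term has norm at most $(1-4\eta)d_k$. Using (13), each of the other three has norm at most $\eta d_k$. Hence $|x+U|\le d_{k+1}$, and so $|U|\le2d_k$. The update is accepted, and $\Pi$ does not increase the distance to $\theta^*$. ∎

Next choose $\lambda\in(0,1)$ such that
$$\lambda\le\frac{3\alpha\bar\rho^2}{32},\qquad\lambda^2\le\frac{\alpha d_0^2}8,\qquad\frac1\lambda\ge\frac{K(R+1)^2}2. \tag{14}$$
The analysis of the initial phase combines the spherical smoothing identity (cf. [3]) with an exponential drift argument in the manner of [7].

**Lemma 4.** *If $r\le\lambda$ and $\sqrt n\,\Gamma(r)\ge Cp$ for a sufficiently large $C$, then*
$$\mathrm P(|\theta_0-\theta^*|>d_0)\le6\exp(-\sqrt n\,\Gamma(r)/C).$$

*Proof.* Let $\theta\in D_0$ and $x=\theta-\theta^*$, with $|x|\ge d_0/2$. We claim that one step taken from $\theta$ satisfies
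$$\mathrm E\big[(Y^+-Y^-)\langle u,x\rangle\big]\ge\gamma,\qquad\text{where }\ \gamma=\frac{\alpha d_0^2\,\Gamma(r)}{64K(R+1)p}. \tag{15}$$
By symmetry, the left side equals $2\mathrm E[\bar L(\theta+\rho u)\langle u,x\rangle]$.

Suppose first that $\mu$ is smooth. For fixed $\rho$, the divergence theorem gives
$$\mathrm E\big[\bar L(\theta+\rho u)\langle u,x\rangle\big]=\int_0^\rho(t/\rho)^{p-1}\,\mathrm E\big[\mu'(L(\theta+tu))\langle\nabla L(\theta+tu),x\rangle\big]\,dt .$$
Here $\mu'\ge0$, and
$$\langle\nabla L(\theta+tu),x\rangle\ge\alpha|x|^2-K\bar\rho|x|\ge\alpha d_0^2/8 .$$
After averaging over $\rho$, each $t\in[\bar\rho/4,\bar\rho/2]$ receives weight at least $\bar\rho^{-1}\int_t^{2t}(t/\rho)^{p+1}d\rho\ge1/(8p)$.

The event $\mathcal A=\{\langle\nabla L(\theta),u\rangle\ge0\}$ has probability at least $1/2$. On $\mathcal A$, the derivative of $t\mapsto L(\theta+tu)$ lies between $\alpha t$ and $K(R+1)$. With $y_1=L(\theta+\bar\rho u/4)$ and $y_2=L(\theta+\bar\rho u/2)$, we conclude that
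$$2\mathrm E\big[\mu(L(\theta+\rho u))\langle u,x\rangle\big]\ge\frac{\alpha d_0^2}{32K(R+1)p}\,\mathrm E\big[\mathbf 1_{\mathcal A}\,(\mu(y_2)-\mu(y_1))\big].$$
A general right-continuous nondecreasing $\mu$ is the pointwise limit of its one-sided mollifications, which are smooth and nondecreasing. By bounded convergence, the last inequality holds for general $\mu$.

On $\mathcal A$ we have $y_2-y_1\ge3\alpha\bar\rho^2/32$ and $\alpha d_0^2/8\le y_1-y^*\le K(R+1)^2/2$. By (14), $\mu(y_2)-\mu(y_1)\ge\Gamma(r)$. This proves (15).

Now put $a=T^{-1/2}$. The hypothesis of the lemma ensures that $T\ge n/8$ and $\gamma\sqrt T\ge2R^2$, so that $a\le\gamma\le1/p$. The squared distances $\delta_i=|x_i-\theta^*|^2$ satisfy $\delta_{i+1}\le\delta_i+\xi_i$, where
$$\xi_i=a^2-2a(Y_i^+-Y_i^-)\langle u_i,x_i-\theta^*\rangle .$$
We have $|\xi_i|\le3Ra$. Conditionally on the past, $\mathrm E\xi_i^2\le10R^2a^2/p$, and $\mathrm E\xi_i\le-a\gamma$ whenever $\delta_i\ge d_0^2/4$.

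Let $\beta=p\gamma/(28R^2a)$ and $f(\delta)=\cosh\big(\beta(\delta-d_0^2/4)_+\big)$. Then $\beta|\xi_i|\le1$. The function $f$ is nondecreasing, and its derivative is locally Lipschitz and vanishes for $\delta\le d_0^2/4$. It satisfies $\beta(f-1)\le f'\le\beta f$, and $f''\le\beta^2f$ almost everywhere. Taylor's formula therefore gives
$$\mathrm E[f(\delta_{i+1})\mid\text{past}]\le f(\delta_i)-a\gamma\beta\,(f(\delta_i)-1)+\frac{14R^2a^2\beta^2}p f(\delta_i)=\Big(1-\frac{a\gamma\beta}2\Big)f(\delta_i)+a\gamma\beta .$$
Since $a\gamma\beta<1$, iteration yields
$$\mathrm Ef(\delta_T)\le\exp\big(\beta R^2-\beta\gamma\sqrt T/2\big)+2\le3 .$$
Hence $\mathrm P(\delta_T>d_0^2)\le6\exp(-3\beta d_0^2/4)$. Finally, $\beta\ge\sqrt n\,\Gamma(r)/C$. ∎

*Proof of Theorem 1.* Let $r\le\lambda$ and $Z(r)\ge C_*p$, where $C_*$ is sufficiently large. Put $b=b_1\sqrt{\alpha/8}$. By (13) and (14), $\lambda\le bc_0$, so there is a largest index $k^*\ge0$ with $bc_{k^*}\ge r$. The numbers
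$$Z_k=\sqrt n\,\Gamma(r)\,c_k^{s-2}$$
decrease geometrically, with a ratio depending only on $s$ and $\eta$, and $Z_{k^*}\ge Z(r)/C$.

Say that the initial phase succeeds if $|\theta_0-\theta^*|\le d_0$. Since $\sqrt n\,\Gamma(r)\ge Z(r)$, Lemma 4 bounds the probability of its failure by $6\exp(-Z(r)/C)$. Say that stage $k$ succeeds if it is completed, its calibration is accurate, and $|\theta_{k+1}-\theta^*|\le d_{k+1}$.

Let $k\le k^*$, and suppose that everything before stage $k$ has succeeded. Then (5) holds, and Lemma 1(i) together with (14) gives $W\ge\Gamma(r)$. Since $(k+1)c_k^{s-2}\le C$,
$$n_k\Gamma(r)^2\ge Z_k^2/C-1\ge Z_k .$$
In particular $n_k\ge1$. By (6), the calibration is accurate except with probability $C\exp(-Z_k/C)$.

If it is accurate, then $\hat W\ge3\Gamma(r)/4$ and $Q\ge3Z_k/4$. As $\hat W\le1$, the cost of step (b) is
$$2NVQ\le\frac{32p\sqrt n}{\hat Wc_k^{s-2}}\le\frac{43pn}{Z_k}.$$
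The same bound held at the earlier stages, and
$$\sum_{i\le k^*}\frac{43pn}{Z_i}\le\frac{Cpn}{Z(r)}\le\frac n4 .$$
So the procedure does not stop at stage $k$, and Lemma 3 applies. The conditional probability that stage $k$ fails is thus at most $C\exp(-Z_k/C)$.

Summing over $k\le k^*$, we find that the initial phase and all these stages succeed with probability at least $1-C\exp(-Z(r)/C)$. On this event, (2) and $bc_{k^*+1}<r$ give
$$|\hat\theta_n-\theta^*|\le(1+2/\eta)\,d_{k^*+1}\le Cr^{s-1}.$$
This proves (3).

To prove (4), enlarge $C_*$ so that $C_*>1$ and $C_*\lambda^{s-1}\ge R$. Let $x^{s-2}\ge C_*$. If $xr_n\le\lambda$, the monotonicity of $\Gamma$ gives $Z(xr_n)\ge x^{s-2}p$. Then (3) yields
$$\mathrm P\big(|\hat\theta_n-\theta^*|>C_*x^{s-1}r_n^{s-1}\big)\le C_*\exp(-x^{s-2}/C_*).$$
If $xr_n>\lambda$, this probability is zero, because $\hat\theta_n\in D_0$. Integrating the tail bound proves (4). ∎

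**Remark 1.** The budget need not be known in advance. Run the procedure with budgets $1,2,4,\dots$ and report the last completed result. At time $n$ that run had budget at least $n/4$, and $r_{n/4}\le2^{1/(s-2)}r_n$. So (4) holds for a single sequence of estimators.

**Remark 2.** For a fixed problem, convexity is needed only near $\theta^*$. Suppose that $L$ is continuous on $D$ with a unique minimizer $\theta^*\in D_0$, that the rest of Condition 1 holds on a ball of known radius around $\theta^*$, and that $\mu$ is strictly increasing. Choose $c_0$ so that, in addition, $c_0+d_0$ is smaller than that radius.

Replace the initial phase by a search. Take $\lfloor\sqrt n\rfloor$ measurements at each of the first $\lfloor\sqrt n/2\rfloor$ points of a dense sequence in $D_0$, and let $\theta_0$ be the point with the smallest average. At some point of the sequence, $\bar L$ is strictly smaller than its infimum over $\{\theta\in D_0:|\theta-\theta^*|\ge d_0\}$. By Hoeffding's inequality, $\mathrm P(|\theta_0-\theta^*|>d_0)$ decays faster than any power of $n$.

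Lemmas 1–3 use $L$ only in the ball, and $r_n\ge\min(\lambda,n^{-1/(2s-4)})$. Hence (4) remains valid, with a constant that now depends on the problem.

## 4 The effect of the noise

We now evaluate $r_n$ for the quantizer with step $h$. In this section $C'$ denotes constants that may also depend on $m$, $h$, $y^*$ and the distribution of $e$. They do not depend on $n$ or $p$.

**Corollary 1.** *Assume Condition 1, and let the support of $e$ contain an interval of length $h$. Let $1\le m<\infty$.*

*(i) We have $\Gamma(r)>0$ for all $0<r\le\lambda$. Hence, for fixed $p$, $r_n\to0$ and $\hat\theta_n\to\theta^*$ in $L_m$.*

*(ii) Suppose that for some threshold $x$, some $\nu,\kappa>0$ and all small $t>0$,*
$$\mathrm P(x-2t\le y^*+e<x-t)\ge\kappa t^\nu. \tag{16}$$
*Then*
$$\big(\mathrm E|\hat\theta_n-\theta^*|^m\big)^{1/m}\le C'\Big(\frac{p^2}n\Big)^{\frac{s-1}{2(s+2\nu-2)}}. \tag{17}$$

*(iii) If $e$ has a density that is bounded away from zero on an interval of length $h$, then for every $y^*$,*
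$$\big(\mathrm E|\hat\theta_n-\theta^*|^m\big)^{1/m}\le C'\Big(\frac{p^2}n\Big)^{\frac{s-1}{2s}}. \tag{18}$$
*If the density is only positive almost everywhere on such an interval, then (18) holds for Lebesgue-almost every $y^*$.*

*Proof.* For every threshold $x$ and all $y<y'$,
$$\mu(y')-\mu(y)\ge\frac{\arctan(x+h/2)-\arctan(x-h/2)}\pi\ \mathrm P(x-y'\le e<x-y). \tag{19}$$
By the support assumption, this probability is positive for some $x$. So $\mu$ is strictly increasing. For fixed $r$, each interval in the definition of $\Gamma(r)$ contains one of finitely many fixed nondegenerate intervals. This proves (i).

For (ii), use (16) and (19) for small $t$, and (i) for the remaining $t$. We get $\Gamma(r)\ge r^{2\nu}/C'$. Hence $r_n\le C'(p/\sqrt n)^{1/(s+2\nu-2)}$, and (17) follows from (4).

For (iii), write the interval as $(a,a+h]$. It contains a point $x-y^*$ with $x$ a threshold. If the density is bounded away from zero, (16) holds with $\nu=1$. In the second case, (16) holds with $\nu=1$ whenever the distribution function of $e$ has a positive derivative at $x-y^*$. By Lebesgue's differentiation theorem, this is so for almost every $y^*$. ∎

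We turn to optimality. Let $P_y$ be the distribution of $q(y+e)$, and let $\mathrm{KL}$ denote the Kullback–Leibler divergence. Put
$$\Gamma^+(r)=r^2\sup\Big\{\frac{\sqrt{\mathrm{KL}(P_y,P_{y'})}}{|y-y'|}:\ y\ne y',\ \ y,y'\in[y^*,y^*+r^2]\Big\}.$$
For a fixed noise distribution and a fixed $y^*$, define the minimax risk
$$\mathcal R_n=\inf_{\tilde\theta}\,\sup_L\,\mathrm E|\tilde\theta-\theta^*| .$$
The supremum is over all $L$ satisfying Condition 1 with minimum value $y^*$. The infimum is over all randomized sequential procedures using $n$ measurements. These procedures may know $y^*$ and the noise distribution.

**Theorem 2.** *Let $\alpha<K$, and let $D_0$ contain the unit ball centered at the origin. If $0<r\le1$ and $\sqrt n\,\Gamma^+(r)\,r^{s-2}\le p$, then $\mathcal R_n\ge r^{s-1}/C$.*

We use the hypercube with a single radial cutoff that Zhang et al. [16] introduced for unquantized Gaussian measurements. The additional observation is that its members differ only at levels within $r^2$ of their common minimum value.

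*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. Put $\bar\alpha=(\alpha+K)/2$, $c=r/\sqrt{1+2K}$ and $\epsilon=\kappa c^{s-1}$, where $\kappa\le1/4$ is a small constant. For $v\in\{\pm p^{-1/2}\}^p$ let
$$L_v(\theta)=y^*+\frac{\bar\alpha}2\big(|\theta|^2+\epsilon^2\big)-\bar\alpha\epsilon\,\langle v,\theta\rangle\,\chi(|\theta|^2/c^2).$$
For $i\le\ell+1$, the $i$-th derivative of the last term has operator norm at most $C\kappa c^{s-i}$. The bounds for $i=\ell$ and $i=\ell+1$ show that its $\ell$-th derivative has Hölder constant at most $C\kappa$. So $L_v$ satisfies Condition 1 if $\kappa$ is small. Its minimizer is $\epsilon v$, and its minimum value is $y^*$.

The functions $L_v$ coincide for $|\theta|\ge c$. For $|\theta|\le c$ we have $0\le L_v-y^*\le2Kc^2\le r^2$. Let $v^i$ be $v$ with its $i$-th sign reversed. For every $\theta$,
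$$\sum_{i=1}^p\mathrm{KL}\big(P_{L_v(\theta)},P_{L_{v^i}(\theta)}\big)\le\frac{\Gamma^+(r)^2}{r^4}\cdot\frac{4\bar\alpha^2\epsilon^2c^2}p\le\frac{4K^2\kappa^2p}n .$$
Let $\mathbb P_v$ be the distribution of the whole experiment under $L_v$. By the chain rule for divergences,
$$\frac1p\sum_i\mathrm{KL}(\mathbb P_v,\mathbb P_{v^i})\le4K^2\kappa^2,$$
which is at most $1/2$ for small $\kappa$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_v$ and $\mathbb P_{v^i}$ is at most $1/2$ on average over $i$.

Let $F$ be the fraction of coordinates in which the sign of $\tilde\theta$ differs from that of $v$. For uniformly distributed $v$ it follows that $\mathrm EF\ge1/4$. Since $|\tilde\theta-\epsilon v|\ge\epsilon\sqrt F\ge\epsilon F$, we obtain $\mathcal R_n\ge\epsilon/4$. ∎

**Corollary 2.** *Let $\alpha<K$, and let $D_0$ contain the unit ball centered at the origin. Suppose that $\Gamma^+(r)\le C'\Gamma(r)$ for all small $r$. Then $\mathcal R_n$ is of exact order $r_n^{s-1}$, uniformly in $n$ and $p$, and the procedure of Section 2 attains this order. The hypothesis holds in the following cases.*

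*(a) The noise has a positive continuous density, and the divergence between the distributions of $e$ and $e+t$ is $O(t^2)$ as $t\to0$. This includes Gaussian, Laplace and Cauchy noise.*

*(b) The variable $y^*+e$ is supported on $[0,h]$ and has density $f(|x-h/2|)$ there, where $f$ is positive and nondecreasing on $(0,h/2]$.*

*Proof.* The upper bound is (4). For the lower bound, note that $Z(r_n/2)<p$. Put $r=r_n/(2x)$, where $x$ is a sufficiently large constant. Then
$$\sqrt n\,\Gamma^+(r)r^{s-2}\le C'x^{2-s}Z(r_n/2)\le p,$$
and Theorem 2 applies.

In case (a), quantization does not increase the divergence, so $\Gamma^+(r)\le C'r^2$ for small $r$. The proof of Corollary 1 gives $\Gamma(r)\ge r^2/C'$.

In case (b), let $0\le t\le h/4$. A measurement at level $y^*+t$ takes only the values 0 and $h$. The value $h$ has probability $\frac12+\int_0^tf\in[\frac12,\frac34]$. Bounding the divergence by the $\chi^2$-divergence gives $\Gamma^+(r)\le3r^2f(r^2)$ for small $r$. On the other hand, $\int_t^{2t}f\ge r^2f(r^2)$ for $r^2\le t\le h/4$. By (19) and Corollary 1(i), $\Gamma(r)\ge r^2f(r^2)/C'$ for small $r$. ∎

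Inserting these bounds for $\Gamma^+$ into Theorem 2 shows that, for $n\ge p^2$, the order in (18) is exact in case (a). Likewise the order in (17) is exact in case (b) with $f(t)$ proportional to $t^{\nu-1}$, for every $\nu\ge1$. If $f(t)$ is proportional to $\exp(-1/t)$ and $p$ is fixed, the minimax rate is $(\log n)^{-(s-1)/2}$. So the identifiability assumption alone implies no polynomial rate, and a bound valid for all such distributions must depend on the distribution.

## 5 Conclusion

For strongly convex functions of known smoothness $s>2$, the higher order smoothness of $L$ can be used under quantization without any smoothness of the noise distribution. One procedure gives the bound $O_M(r_n^{s-1})$ for every i.i.d. noise. It attains the optimal unquantized rate whenever the noise density is bounded away from zero on an interval of length $h$. Minimax optimality in $n$ and $p$ has been proved under the condition $\Gamma^+\le C'\Gamma$. We do not claim it for distributions that violate this condition.
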